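\documentclass[reqno,A4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{\textit{Example}}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title[Realization and structural ordering of coherent systems]{Realization and structural ordering of coherent systems with exponentiated Gumbel type-II distributed components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite coherent systems of independent exponentiated Gumbel type-II components with common scale and inner shape parameters and arbitrary outer shape parameters. After a change of time, these are the systems of independent exponential components with arbitrary rates. First, we determine when the usual stochastic order between two such systems is \emph{structural}, in the sense that their lifetime distributions can be produced on one set of components of the same family by structure functions $\psi_1\le\psi_2$. For distinct distributions, this holds if and only if the reliability functions are strictly ordered at all positive times and their difference satisfies an arithmetic condition at time zero. That condition is automatic for rational outer shapes, but can fail otherwise. Second, we characterize the lifetime distributions of these systems, which gives an exact form of the Birnbaum--Esary--Marshall closure theorem. Finally, we show that two such systems have proportional failure rates if and only if both are series systems, or they are distributed as series connections of independent copies of one system. The number of components in the realizations is unrestricted.
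\end{abstract}

\maketitle

\section{Introduction}

A coherent system converts the states of its components into a system state by a fixed monotone rule. Series, parallel and $k$-out-of-$n$ systems are the standard examples, and their lifetimes are order statistics. There is one transparent reason for a system to be more reliable than another: both are built on the same components, and the better one works in every state in which the other works. Most known comparisons look quite different. They concern systems with different components and are proved by differentiating reliability functions. In this article, we determine exactly which stochastic comparisons in the proportional failure rate model can be traced back to the transparent reason.

Following Okorie et al.\ \cite{Ok}, we write $X\sim EG_2(\theta,\phi,\alpha)$ if $X$ has the distribution function
\[
F(x)=1-\big(1-e^{-\theta x^{-\phi}}\big)^{\alpha},\qquad x>0;\quad\theta,\phi,\alpha>0.
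\]
We fix the scale $\theta$ and the inner shape $\phi$, and let the outer shape $\alpha$ vary between independent components. Put $H(x)=-\log(1-e^{-\theta x^{-\phi}})$. Then $H(X)$ is exponential with rate $\alpha$. Hence a system has reliability function $S(H(x))$, where $S$ is the reliability function of the same structure with exponential components. We call $S$ the \emph{reduced reliability function}. We only use that $H$ increases continuously from $0$ to $\infty$, so the results also hold for exponential, Weibull, Pareto and other such baselines.

Pledger and Proschan \cite{PP} showed that majorization of the rates orders all order statistics stochastically. Sharp comparisons with homogeneous samples were found by Khaledi and Kochar \cite{KK}, Bon and P\u alt\u anea \cite{BP} and Yu \cite{Yu}. For recent comparisons of general coherent systems, see \cite{To}. Biswas \cite{Bi} obtained such orderings for $EG_2$ components. He also observed that series systems have proportional failure rates, and gave a pair of parallel systems which do not. This raises the question of which systems have proportional failure rates.

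Both questions lead to an inverse problem: which functions are reliability functions of systems? Birnbaum, Esary and Marshall \cite{BEM} solved it up to limits in distribution. The closure of the lifetimes of systems with independent exponential components is the class of distributions with increasing failure rate average (IFRA); see also \cite{BaP,EMP}. For a fixed number of identically distributed components, D'Andrea and De Sanctis \cite{DD} characterized the possible signatures by the Kruskal--Katona theorem, and Rao and Naqvi \cite{RN} gave a construction algorithm. We know of no earlier exact solution for arbitrary rates, for one system or for a pair.

Our answers involve one arithmetic notion. A function with a zero of order $k$ at $t=0$ is \emph{tame} if it is an integer combination of products $e^{-\rho t}\prod_{i=1}^k(1-e^{-\lambda_it})$. We prove the following.
\begin{enumerate}
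\item[1.] A non-exponential reliability function $S$ is the reduced reliability function of a system if and only if it is a finite integer combination of exponentials, $-t^{-1}\log S(t)$ has a positive derivative for $t>0$, and $e^{S'(0)t}-S(t)$ is tame (Theorem \ref{single}).
\item[2.] Distinct reduced reliability functions $S_1,S_2$ can be realized by structure functions $\psi_1\le\psi_2$ on common components if and only if $S_2-S_1$ is positive on $(0,\infty)$ and tame (Theorem \ref{order}). This covers every comparison of Pledger and Proschan. On the other hand, the geometric mean bound of \cite{KK} is structural for the outer shapes $(1,4)$ but not for $(1,2)$.
\item[3.] Apart from pairs of series systems, two systems have proportional failure rates if and only if $S_1=R^p$ and $S_2=R^q$ for positive integers $p,q$ and the reduced reliability function $R$ of a third system (Theorem \ref{prop}).
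\end{enumerate}

Our construction first approximates the given functions and then removes the error exactly, using small subsystems reserved in advance. This plan is borrowed from the absorbing method in combinatorics \cite{RRS}. The passage from positive polynomials to events is in the spirit of Mossel and Peres \cite{MP}, where the events need not be monotone. An analogue of the first result for phase-type distributions is due to O'Cinneide \cite{OC}.

Section \ref{sec2} contains the definitions and lemmas. Subsection \ref{sub1} treats realization and stochastic ordering, and Subsection \ref{sub2} treats proportional failure rates. Section \ref{con} concludes.

\section{Preliminaries}\label{sec2}

A \emph{structure function} is a non-constant non-decreasing map $\psi:\{0,1\}^n\to\{0,1\}$. We allow irrelevant components; deleting them leaves a coherent system. Unless stated otherwise, components are independent and exponential. A component can be \emph{split} into a series connection of components with the same total rate.

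\begin{definition}
Let $\cR$ be the set of reliability functions of systems, and let $\cC$ be the set of finite sums of members of $\cR$. A pair $(S_1,S_2)$ is \emph{nested} if $S_1,S_2$ are the reliability functions of structure functions $\psi_1\le\psi_2$ on one finite set of components.
\end{definition}

By series connection, $\cR$, $\cC$ and the set of nested pairs are closed under products. A member $f$ of $\cC$ has exactly $f(0)$ summands.

\begin{definition}
Let $\cA$ be the ring of finite sums $f(t)=\sum_ja_je^{-\rho_jt}$ with non-zero integers $a_j$ and distinct \emph{exponents} $\rho_j\ge0$. The \emph{leading term} is the one with the least exponent. Let $\cI=\{f\in\cA:f(0)=0\}$. The ideal $\cI^k$ consists of the integer combinations of the functions
\begin{equation}\label{gen}
e^{-\rho t}\prod_{i=1}^k(1-e^{-\lambda_it}),\qquad\rho\ge0,\ \lambda_i>0.
\end{equation}
Write $\ord f$ for the order of the zero of $f$ at $0$. A non-zero $f\in\cA$ is \emph{tame} if $f\in\cI^{\ord f}$. For $r\ge0$, a function $W\in\cI^r$ is \emph{$r$-steep} if its exponents are positive and $(W/t^r)'<0$ on $[0,\infty)$. Here $\cI^0=\cA$.
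\end{definition}

By inclusion--exclusion, $\cR\subset\cA$. The leading exponent of $S\in\cR$ is the least total rate of a path set. For a positive smooth function $g$, put
\[
\Delta g=\log g-\frac{tg'}{g}=t^2\frac{d}{dt}\Big(\frac{-\log g}{t}\Big).
\]
Then $\Delta(g_1g_2)=\Delta g_1+\Delta g_2$ and $\Delta e^{-ct}=0$.

\begin{definition}
A function $S\in\cA$ is \emph{admissible} if $S>0$ on $[0,\infty)$, $S(0)=1$, $c=-S'(0)\ge0$, $\Delta S>0$ on $(0,\infty)$, and $e^{-ct}-S$ is tame.
\end{definition}

\begin{lemma}\label{alg}
Let $f=\sum_ja_je^{-\rho_jt}\in\cA$ be non-zero.
\begin{enumerate}
\item[1.] If $Z\in\cA$, $Z(0)\ne0$ and $Zf\in\cI^k$, then $f\in\cI^k$.
\item[2.] If the exponents of $f$ are rational multiples of one number, or if $\ord f\le2$, then $f$ is tame.
\item[3.] If $f\in\cI^k$ and $\ell:\mathbb R\to\mathbb R$ is $\mathbb Q$-linear, then $\sum_ja_je^{-\ell(\rho_j)t}=O(t^k)$ as $t\to0$.
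\end{enumerate}
\end{lemma}

\begin{proof}
1. For $Z=e^{-\rho t}$, write $f=f(1-(1-Z)^k)+f(1-Z)^k$. The first term is a multiple of $Zf$, and the second is in $\cI^k$. In general, take a basis $\beta_1,\dots,\beta_d>0$ of the group generated by the exponents of $Z,f$ and the numbers in a representation of $Zf$ by \eqref{gen}. As a Laurent polynomial in $p_l=e^{-\beta_lt}$, $Zf$ vanishes to order at least $k$ at $(1,\dots,1)$, and hence so does $f$. Multiply $f$ by a monomial to obtain a polynomial, expand in powers of the $1-p_l$, and use the first case.

2. An integer polynomial in $p=e^{-\beta t}$ with a zero of order $k$ at $p=1$ is divisible by $(1-p)^k$. Orders $0$ and $1$ are trivial. The map $\lambda\mapsto1-e^{-\lambda t}$ is additive modulo $\cI^2$. So each $f\in\cI$ is congruent to some $e^{-\lambda t}-e^{-\mu t}$, and $\lambda=\mu$ if $f'(0)=0$.

3. The substitution is a ring homomorphism, and the claim holds for \eqref{gen}.
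\end{proof}

The inequality in the next lemma is the strict form of the IFRA theorem, and we follow its classical proof (see \cite[Chapter 4]{BaP}).

\begin{lemma}\label{nec}
The reliability function of a coherent system which is not a series system is admissible. If $(S_1,S_2)$ is nested and $S_1\ne S_2$, then $S_2-S_1$ is positive on $(0,\infty)$ and tame.
\end{lemma}

\begin{proof}
The probability of a state with $j$ failed components is positive for $t>0$, lies in $\cI^j$ and has order $j$. So the probability of any non-empty set of states is positive and tame. This proves the second assertion.

For the first, let $c$ be the total rate of the components which form a cut set on their own. Then $e^{-ct}-S$ is the probability of a non-empty set of states, each with at least two failures. Hence it is tame and $c=-S'(0)$.

Let $h(p_1,\dots,p_n)$ be the reliability polynomial and $\omega(p)=-p\log p$. We show by induction that $\sum_i\omega(p_i)\partial_ih\ge\omega(h)$, the constants $0,1$ being trivial. Write $h=p_1h_1+(1-p_1)h_0$. Then
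\begin{align*}
\sum_i\omega(p_i)\partial_ih&\ge\omega(p_1)(h_1-h_0)+p_1\omega(h_1)+(1-p_1)\omega(h_0)\\
&=\omega(p_1h_1)+\omega(h_0)-\omega(p_1h_0)\ge\omega(h)
\end{align*}
by concavity. The last inequality is strict if $0<h_0<h_1$. This is the case when component $1$ is relevant and is not a cut set, which we can arrange. With $p_i=e^{-\lambda_it}$ we obtain $-tS'>-S\log S$, that is, $\Delta S>0$.
\end{proof}

We shall use \emph{Bernstein's positivity theorem}. Suppose a polynomial in $p_1,\dots,p_d$ is a product of factors $p_l$, $1-p_l$ and a polynomial $G$ which is positive on $[0,1]^d$. Then its Bernstein coefficients are non-negative whenever the degrees in all variables are large enough. Indeed, the coefficients of $G$ approach its values at the grid points uniformly. Recall also that the Bernstein coefficients of a partial derivative are positive multiples of successive differences of the original coefficients.

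\begin{lemma}\label{mult}
Let $f=\sum_{j=1}^ma_je^{-\rho_jt}$ be $0$-steep, with $\rho_1<\dots<\rho_m$. There is a positive integer $K$ such that $K\sum_ja_je^{-\sigma_jt}\in\cC$ for all $\sigma$ in a neighbourhood of $\rho=(\rho_1,\dots,\rho_m)$.
\end{lemma}

\begin{proof}
We have $a_1>0$. By compactness of $[0,\infty]$, there is a ball about $\rho$, contained in $\{0<\sigma_1<\dots<\sigma_m\}$, such that
\begin{equation}\label{ball}
\sum_ja_j\nu_je^{-(\sigma_j-\sigma_1)t}>0\qquad(t\ge0)
\end{equation}
for all $\nu,\sigma$ in the ball. Choose rational points $\nu^1,\dots,\nu^d$ of the ball whose convex hull contains $\rho$ in its interior. Write $\nu^l_j=n_{jl}/M$ with positive integers $n_{jl},M$, and put $P(p)=\sum_ja_j\prod_lp_l^{n_{jl}}$. Then $\partial_lP$ is a monomial times
\[
G_l(p)=\sum_ja_jn_{jl}\prod_ip_i^{n_{ji}-n_{1i}}.
\]
If some $p_i=0$, then $G_l=a_1n_{1l}>0$. Every other point of $[0,1]^d$ has the form $p_i=e^{-w_it/M}$ with a probability vector $w$, and then $G_l>0$ by \eqref{ball} with $\sigma=\sum_iw_i\nu^i$.

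So, in a large degree $n$, the Bernstein coefficients $b_{\mathbf i}$ of $P$ are non-decreasing in $\mathbf i\in\{0,\dots,n\}^d$. They are rational and $b_{\mathbf 0}=0$. Let $K$ be a common denominator. An interior point $\sigma$ of the hull equals $\sum_lw_l\nu^l$ for a probability vector with all $w_l>0$. Take $n$ components of rate $w_l/M$ for each $l$, and let $\mathbf i(t)$ count the working components of each type. Then
\[
K\sum_ja_je^{-\sigma_jt}=\mathbb E\big[Kb_{\mathbf i(t)}\big]=\sum_{s=1}^{Kf(0)}\mathbb P\big(Kb_{\mathbf i(t)}\ge s\big)\in\cC.\qedhere
\]
\end{proof}

The factor $K$ can be removed by splitting a component.

\begin{lemma}\label{split}
Let $f$ be $0$-steep and $\eta>0$. There are a positive integer $n$ and $S_s\in\cR$ such that
\[
(1-e^{-\eta t})f=(1-e^{-\eta t/n})\sum_{s=1}^{nf(0)}S_s.
\]
\end{lemma}

\begin{proof}
Write $f=\sum_ja_je_j$, where $e_j=e^{-\rho_jt}$ and $a_1e_1$ is the leading term. Since $-f'/e_1$ is bounded away from zero, $g=K_1f-e_1$ is $0$-steep for some integer $K_1\ge2$. Let $K_2$ be given by Lemma \ref{mult} for $g$. Put $K=K_1K_2$ and $z=e^{-\lambda t}$. Form $g_z$ by multiplying the positive terms of $g$ by $z^K$. For small $\lambda>0$ we have $K_2g_z\in\cC$, and
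\[
f\sum_{i<K}z^i=K_2g_z+K_2z^Ke_1+\sum_{a_j>0}a_je_j\sum_{i<K}(z^i-z^K)+\sum_{a_j<0}|a_j|e_j\sum_{i<K}(1-z^i),
\]
where $i\ge0$. Combine one term $z^Ke_1$ with one term $(1-z^K)e_1$. The right side becomes
\[
K_2g_z+(K_2-1)z^Ke_1+\Big[e_1+(1-z)\sum_{s=1}^Ce^{-\tau_st}\Big],
\]
where $\tau_s\ge\rho_1$ and $C$ does not depend on $\lambda$.

The bracket is in $\cR$ if $C\lambda<\rho_1$. To see this, take a component $u_0$ of rate $\rho_1-C\lambda$ and, for $1\le s\le C$, components $u_s$ of rate $\lambda$ and $u_s'$ of rate $\tau_s-\rho_1+\lambda$. Let the system work when $u_0$ works and either all of $u_1,\dots,u_C$ work, or exactly one of them, $u_s$, has failed and $u_s'$ works.

Thus $f\sum_{i<K}z^i\in\cC$ for small $\lambda$. Take $\lambda=\eta/n$ with $n$ a large multiple of $K$, and multiply by $\sum_{i<n/K}z^{Ki}$. This gives $f\sum_{i<n}z^i\in\cC$, as required.
\end{proof}

The next lemma provides the subsystems which will absorb errors.

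\begin{lemma}\label{abs}
Let $\psi$ be the parallel system of $r\ge1$ components with rates $b_1,\dots,b_r$. Let $W$ be $r$-steep, with $\lim_{t\to0}W/t^r<b_1\cdots b_r$. After splitting these components and adding new ones, there is a structure function $\psi^+\ge\psi$ such that, at time $t$,
\[
\mathbb P(\psi^+=1,\ \psi=0)=e^{-(b_1+\dots+b_r)t}\,W(t).
\]
\end{lemma}

\begin{proof}
We first find finitely many disjoint half-open boxes $C_s=\prod_iC_{si}\subset\prod_i[0,b_i)$ and $S_s\in\cR$ such that
\begin{equation}\label{box}
W=\sum_sS_s\prod_{i=1}^r\big(1-e^{-|C_{si}|t}\big).
\end{equation}
The leading term $me^{-\sigma t}$ of $W$ has $m>0$. By Lemma \ref{alg}(1), $W-me^{-\sigma t}(1-e^{-t})^r\in e^{-\sigma't}\cI^r$ for some $\sigma'>\sigma$. So $W$ is the sum of the main term $me^{-\sigma t}(1-e^{-t})^r$ and finitely many terms $\pm e^{-\rho t}\prod_i(1-e^{-\lambda_it})$ with $\rho\ge\sigma'$.

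Let $1/\eta$ be a large integer. Round each $\lambda_i$ to a multiple of $\eta$, downwards in the positive terms and upwards in the negative terms. The result is $(1-e^{-\eta t})^rf_\eta$ with $f_\eta\in\cA$. By convergence of Riemann sums, $\eta^rf_\eta\to W/t^r$ in $C^1$ on compact subsets of $[0,\infty)$. The main term contributes at least $\sigma me^{-\sigma t}((1-e^{-t})/t)^r$ to $-\eta^rf_\eta'$. The other terms contribute $O(e^{-\sigma't})$, uniformly in $\eta$. Hence $f_\eta$ is $0$-steep for small $\eta$. By Lemma \ref{split}, $(1-e^{-\eta t})^rf_\eta$ has the form \eqref{box}, with boxes which tile $f_\eta(0)$ cubes of side $\eta$.

Now undo the rounding one factor at a time, using
\[
1-e^{-(\lambda+\nu)t}=(1-e^{-\lambda t})+e^{-\lambda t}(1-e^{-\nu t}),
\]
and use the same identity to break up factors with large rates. This writes $W-(1-e^{-\eta t})^rf_\eta$ as a sum of a bounded number of terms $e^{-\tau t}\prod_i(1-e^{-\nu_it})$ with $\tau>0$, $0<\nu_1\le\eta$ and $0<\nu_i\le b_i$. Their boxes fit side by side in a slab of width $O(\eta)$. Since $\lim\eta^rf_\eta(0)<b_1\cdots b_r$, the cubes fit in the remaining space for small $\eta$. This proves \eqref{box}.

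Cut $[0,b_i)$ at the endpoints of all the $C_{si}$, and split component $i$ accordingly, the rate of a piece being its length. Let $Z_i$ be the union of the failed pieces. On new components, take systems $\psi_s$ with reliability functions $S_s\prod_ie^{-|C_{si}|t}$. Put $\psi^+=1$ if $Z_1\times\dots\times Z_r$ is empty, or if it is contained in some $C_s$ with $\psi_s=1$. This rule is monotone, and the first alternative is the event $\psi=1$. The events $\emptyset\ne\prod_iZ_i\subset C_s$ are disjoint and have probabilities $\prod_ie^{-(b_i-|C_{si}|)t}(1-e^{-|C_{si}|t})$. The claim follows from \eqref{box}.
\end{proof}

Finally, we need a two-system version of the approximation in \cite{BEM}, with control at $0$ and $\infty$. For a fixed positive integer $N$, put
\[
\|g\|_\beta=\max_{0\le j\le N+1}\ \sup_{t\ge0}e^{\beta t}|g^{(j)}(t)|.
\]

\begin{lemma}\label{approx}
Let $s_1\ge s_2\ge0$ be smooth and non-decreasing on $[0,\infty)$, with $s_i(0)=c_i$ and $s_i(t)=\mu_i>c_i$ for large $t$. Let $k_0\ge1$ and $k_1,k_2\ge2$ be integers such that $s_i-c_i=O(t^{k_i-1})$ and $s_1-s_2=O(t^{k_0-1})$ at $0$. For every $M>0$ there are nested pairs $(Q_1,Q_2)$ with
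\[
Q_i\equiv e^{-c_it}\pmod{\cI^{k_i}},\qquad Q_1\equiv Q_2\pmod{\cI^{k_0}},
\]
for which $\|e^{\mu_it}(Q_i-e^{-ts_i})\|_M$, $i=1,2$, are arbitrarily small.
\end{lemma}

\begin{proof}
It suffices to approximate $t(\mu_i-s_i)$ by $\log(e^{\mu_it}Q_i)$ in $\|\cdot\|_M$. Fix an integer $n_0>\max(M,N,k_0,k_1,k_2)$. Let $F_1,F_2$ be the distribution functions of the $n_0$th and $(n_0+1)$th smallest of $2n_0$ standard exponentials. Replace $s_i$ by $(1-\xi)s_i+\xi(c_i+(\mu_i-c_i)F_i)$ with $\xi>0$ small. This changes $ts_i$ by $O(\xi)$ in norm and preserves the conditions at $0$.

As functions of $p=e^{-t}$, the $s_i$ are now smooth on $[0,1]$, and $\mu_i-s_i=O(p^{n_0})$. The three functions $-ds_1/dp$, $-ds_2/dp$ and $s_1-s_2$ are positive on $(0,1)$ and vanish at most to finite order at the endpoints. Let $l>n_0$ exceed these orders. Choose polynomials $P_i$ which are close to $s_i$ in $C^{l+1}[0,1]$ and have the same derivatives of orders $0,\dots,l$ at both endpoints. Then $P_i-s_i$ and its $p$-derivative are bounded by a small multiple of $p^l(1-p)^l$. So the three functions remain positive with $P_i$ in place of $s_i$. Moreover, $\|t(P_i-s_i)\|_M$ is small by Taylor's theorem at $p=0$.

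Write $P_i=\sum_jb^i_j\binom nj(1-p)^jp^{n-j}$ with $n$ large. By Bernstein's theorem, $b^i_j$ is non-decreasing in $j$ and $b^1_j\ge b^2_j$. The behaviour at the endpoints gives
\[
b^i_j=c_i\ \ (j<k_i-1),\qquad b^1_j=b^2_j\ \ (j<k_0-1),\qquad b^i_j=\mu_i\ \ (j>n-n_0).
\]
Cut $(0,\mu_1]$ at all the $b^i_j$, and cut each piece into $q$ equal cells. Give each cell $J$ a main component of rate $|J|$ and $n$ auxiliary components of rate $1$. Let $j(J)$ be the number of these auxiliary components which have failed. Let system $i$ fail when, for some $J$, the main component has failed and $J\subset(0,b^i_{j(J)}]$. This defines a nested pair. With $G^i_J(t)=\mathbb P(J\subset(0,b^i_{j(J)}])$, we have
\[
Q_i=\prod_J\big(1-(1-e^{-|J|t})G^i_J\big),\qquad\sum_J|J|G^i_J=P_i.
\]
Here $G^i_J=1$ if $J\subset(0,c_i]$, and $G^i_J\in\cI^{k_i-1}$ otherwise. Also $G^1_J-G^2_J\in\cI^{k_0-1}$. This gives the congruences. Finally,
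\[
\log(e^{\mu_it}Q_i)=\sum_{J\subset(0,\mu_i]}\log\big(1+(e^{|J|t}-1)(1-G^i_J)\big).
\]
The functions $1-G^i_J$ in this sum come from a finite list independent of $q$, and their exponents are at least $n_0>M$. So each of the $O(q)$ summands differs from $|J|t(1-G^i_J)$ by $O(q^{-2})$ in $\|\cdot\|_M$. The sum therefore tends to $t(\mu_i-P_i)$ as $q\to\infty$.
\end{proof}

\section{Main results and discussion}\label{sec3}

\subsection{Results based on nested structure functions}\label{sub1}

Suppose that two reliability functions are prescribed, one above the other. The following theorem builds both of them exactly on the same components. Neither function is assumed to come from a system.

\begin{theorem}\label{main}
Let $S_1,S_2$ be admissible. If $S_2-S_1$ is positive on $(0,\infty)$ and tame, then $(S_1,S_2)$ is nested.
\end{theorem}

\begin{proof}
Let $a_ie^{-\rho_it}$ be the leading term of $S_i$, and put
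\[
c_i=-S_i'(0),\qquad k_i=\ord(e^{-c_it}-S_i)\ge2,\qquad k_0=\ord(S_2-S_1).
\]
We have $\rho_1\ge\rho_2$. Put $\iota=0$ if $\rho_1>\rho_2$. Put $\iota=1$ if $\rho_1=\rho_2$, in which case $a_1\le a_2$. Also, $k_0=1$ exactly when $c_1>c_2$. If $k_0\ge2$, then $S_1<S_2<e^{-c_1t}$, so $k_1\le\min(k_0,k_2)$. If $k_0>k_1$, then $k_1=k_2$. Fix $N>\max(k_0,k_1,k_2)$ and set
\[
(h,r)=(0,k_0)\ \text{ if }k_0>k_1,\qquad(h,r)=(N,k_2)\ \text{ if }k_0\le k_1.
\]
Thus $k_1+h\ge k_2$, $r\ge\max(k_0,k_2)$, and $r\ge k_1$ unless $k_0=1$. Fix $L$ such that $L-3$ exceeds all exponents of $S_1,S_2$, and put $y=e^{-Lt}$, $v=1-y$.

For a pair $T=(T_1,T_2)$ of positive functions, let
\[
D_1T=\Delta T_1,\qquad D_2T=\Delta T_2,\qquad D_0T=\log(T_2/T_1).
\]
Call $T$ \emph{strict} if each $D_jT$ is positive on $(0,\infty)$ and has a zero of order exactly $k_j$ at $0$. The pair $S=(S_1,S_2)$ is strict. If $g$ is asymptotic to a positive multiple of $e^{-\mu t}$, write $\widehat g=e^{\mu t}g$. The exponential $O$-estimates below also hold for every derivative.

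\smallskip
\emph{Step 1: the leading coefficients.} Let $0<\varepsilon<1$, $z=e^{-\varepsilon t}$, and let $U^{(a)}=1-(1-z)^av^N$, which is the reliability function of a parallel system. Put
\[
U=\big(U^{(a_1)},U^{(a_2)}\big)\ \text{ if }\iota=1,\qquad U=\big(U^{(a_1)}U^{(1)},U^{(a_2)}\big)\ \text{ if }\iota=0.
\]
This pair is nested. We show that $S/U$ is strict for small $\varepsilon$.

Uniformly in $\varepsilon$, we have $\widehat U_i=g_{a_i}+O(e^{-(L-1)t})$, where $g_a=\sum_{j=0}^{a-1}(1-z)^j\in[1,a]$. Since $g_a$ is non-decreasing in $t$, $\Delta g_a\le\log g_a$. For $a<a'$ we have $(g_{a'}-g_a)/g_a\le(a'-a)(1-z)/a$, and so
\begin{equation}\label{ga}
\log(g_{a'}/g_a)\le\log(a'/a)-z/a'.
\end{equation}
It follows that $D_j(S/U)>0$ for $t\ge t_0$ and all small $\varepsilon$, with $t_0$ independent of $\varepsilon$:
\begin{itemize}
\item If $a_i\ge2$, then $\Delta S_i-\log a_i$ decays at a fixed exponential rate, and \eqref{ga} applies with $a=1$, $a'=a_i$.
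\item If $a_i=1$, let $me^{-\gamma t}$ be the leading term of $\widehat S_i-1$. Then $\Delta S_i\sim m\gamma te^{-\gamma t}$, so $m>0$, whereas $\Delta U_i=O(te^{-(L-1)t})$.
\item If $\iota=1$ and $a_1<a_2$, then $D_0S-\log(a_2/a_1)$ decays at a fixed exponential rate, and \eqref{ga} applies. If $\iota=1$ and $a_1=a_2$, then $D_0U=0$.
\item If $\iota=0$, then $D_0(S/U)=(\rho_1-\rho_2-\varepsilon)t+O(1)$.
\end{itemize}
On $[0,t_0]$ we have $D_jU=O(\varepsilon t^N)$. So $S/U$ is strict for small $\varepsilon$. Fix such an $\varepsilon$, smaller than every positive exponent of $\widehat S_1,\widehat S_2$.

Let $m_ie^{-\gamma_it}$ be the leading term of $\widehat S_i-\widehat U_i$. It is $\binom{a_i}2z$ if $a_i\ge2$, and it is the leading term of $\widehat S_i-1$ otherwise. If $\iota=1$, let $m_0e^{-\gamma_0t}$ be the leading term of $(\widehat S_2-\widehat U_2)-(\widehat S_1-\widehat U_1)$. It is $\big(\binom{a_2}2-\binom{a_1}2\big)z$ if $a_1<a_2$, and it is the leading term of $\widehat S_2-\widehat S_1$ otherwise. In all cases $m_j$ is a positive integer and $0<\gamma_j<L-2$. Put $(m_*,\gamma_*)=(m_0,\gamma_0)$ if $\iota=1$, and $(m_*,\gamma_*)=(m_2,\gamma_2)$ if $\iota=0$.

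\smallskip
\emph{Step 2: four absorbing subsystems.} For $0<\delta<1$, let $V_s=1-(1-e^{-\delta t})v^{s-1}$. It is the reliability function of a component of rate $\delta$ in parallel with $s-1$ components of rate $L$. Take the following four independent nested pairs of subsystems, and let $w_j$ be the component of rate $\delta$ in the $j$th pair.
\[
\begin{array}{c|c|c}
j&\text{lower}&\text{upper}\\\hline
1&V_{k_1}&V_{k_1+h}\\
2&V_1\text{ if }k_0=1,\ \ V_r\text{ otherwise}&V_r\\
3&V_N&V_N\text{ if }\iota=1,\ \text{ absent otherwise}\\
4&V_N&V_N
\end{array}
\]
Let $B_1,B_2$ be the products of the lower and upper columns. For $W=(W_1,\dots,W_4)$ define
\begin{align*}
\Lambda_1W&=e^{-\rho_1t}\big(y^{k_1-1}W_1+v^{N-1}W_3\big),\\
\Lambda_2W&=e^{-\rho_1t}\big(v^hy^{k_1-1}W_1+\iota v^{N-1}W_3\big)+e^{-\rho_2t}\big(y^{r-1}W_2+v^{N-1}W_4\big).
\end{align*}
Put $(r_1,r_2,r_3,r_4)=(k_1,r,1,1)$. Suppose that $Q$ is a nested pair for which $U_iB_iQ_i$ has leading exponent $\rho_i$, and that
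\begin{equation}\label{cond}
W_j\text{ is $r_j$-steep},\qquad\lim_{t\to0}W_j/t^{r_j}<\delta L^{r_j-1}\qquad(1\le j\le4).
\end{equation}
We claim that
\begin{equation}\label{claim}
\big(U_1B_1Q_1+\Lambda_1W,\ U_2B_2Q_2+\Lambda_2W\big)\quad\text{is nested.}
\end{equation}
Let $\psi_1^0\le\psi_2^0$ be the series connections which realize $U_iB_iQ_i$. Let $\Pi_i$ consist of a path set of least rate for the part $U_iQ_i$, together with those $w_j$ which occur in $\psi_i^0$. Its total rate is $\rho_i$.

Apply Lemma \ref{abs} to the lower subsystem $1$ and the upper subsystem $2$. For $j=3,4$, apply it to $w_j$ alone and keep the other $N-1$ components in parallel. We obtain enlarged subsystems $\zeta_j$. Their reliability exceeds the original one by $e^{-\delta t}y^{r_j-1}W_j$ for $j=1,2$, and by $e^{-\delta t}v^{N-1}W_j$ for $j=3,4$.

Let $\Omega_j$ be the event that $\zeta_j$ and all components of $\Pi_i\setminus\{w_j\}$ work, where $i=1$ for odd $j$ and $i=2$ for even $j$. Identifying structure functions with events, define
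\[
\psi_1=\psi_1^0\cup\Omega_1\cup\Omega_3,\qquad\psi_2=\psi_2^0\cup\Omega_1\cup\Omega_2\cup\Omega_3\cup\Omega_4.
\]
These are monotone and $\psi_1\le\psi_2$. On an event $\Omega_j$ occurring in $\psi_i$, the system $\psi_i^0$ fails exactly when its $j$th subsystem fails. In that case $w_j$ has failed and the other $w$'s of $\psi_i^0$ work. So these events $\Omega_j\setminus\psi_i^0$ are disjoint, and their probabilities are the terms of $\Lambda_iW$. This proves \eqref{claim}.

\smallskip
\emph{Step 3: the reserve.} Put $\eta=\delta/(1+m_1+m_*)$ and
\[
W^0=(1-e^{-\eta t})\big(e^{-\gamma_1t}v^{k_1-1},\ e^{-\gamma_*t}v^{r-1},\ m_1e^{-\gamma_1t},\ m_*e^{-\gamma_*t}\big).
\]
Then $W^0$ satisfies \eqref{cond}. Define
\[
A_i=\Lambda_iW^0,\qquad T_i=\frac{S_i-A_i}{U_iB_i}.
\]
We show that $T$ is strict for small $\delta$. Put $c_2'=c_2$, and put $c_1'=c_1-\delta$ if $k_0=1$ and $c_1'=c_1$ otherwise. Since $1-V_s\in\cI^s$, $1-U_i\in\cI^N$ and $W_j^0\in\cI^{r_j}$, admissibility and the choice of $h,r$ give
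\begin{equation}\label{cong}
\begin{gathered}
S_i-A_i\equiv U_iB_ie^{-c_i't}\pmod{\cI^{k_i}},\\
A_1\equiv A_2,\quad U_1B_1\equiv U_2B_2\pmod{\cI^{k_0}}.
\end{gathered}
\end{equation}
Hence $D_jT$ vanishes to order at least $k_j$ at $0$. It depends smoothly on $(\delta,t)$ and equals $D_j(S/U)$ at $\delta=0$. So, on every bounded interval,
\begin{equation}\label{near}
D_jT=D_j(S/U)+O(\delta t^{k_j}).
\end{equation}

Uniformly in $\delta$, we have $\widehat B_i=1+O(e^{-(L-1)t})$ and
\begin{align*}
e^{\rho_1t}A_1&=(1-e^{-\eta t})m_1e^{-\gamma_1t}+O(y),\\
e^{\rho_2t}A_2&=(1-e^{-\eta t})\big(\iota m_1e^{-\gamma_1t}+m_*e^{-\gamma_*t}\big)+O(y).
\end{align*}
The last bracket has leading term $m_2e^{-\gamma_2t}$. Therefore, for some $\kappa>0$ and uniformly in $\delta$,
\begin{equation}\label{far}
\log\widehat T_i=\frac{m_i}{a_i}e^{-(\gamma_i+\eta)t}+O\big(e^{-(\gamma_i+\kappa)t}\big)\qquad(t\to\infty).
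\end{equation}
If $\iota=1$, we likewise have
\begin{equation}\label{far0}
D_0T=b\,e^{-(\gamma_0+\eta)t}+O\big(e^{-(\gamma_0+\kappa)t}\big),\qquad b>0.
\end{equation}
For $a_1<a_2$ this follows from \eqref{far}, with $b=(a_2-a_1)/2$. For $a_1=a_2$ we have $U_1=U_2$, and subtracting the numerators of $T_1,T_2$ gives $b=m_0/a_1$. If $\iota=0$, then $D_0T=(\rho_1-\rho_2-\varepsilon-\delta)t+O(1)$.

Thus the $T_i$ and all $D_jT$ are positive beyond a time independent of $\delta$, once $\delta$ is small enough and $\eta\le\kappa/2$. Together with \eqref{near}, this shows that $T$ is strict for small $\delta$. Fix such a $\delta$.

\smallskip
\emph{Step 4: approximation.} Write $T_i=e^{-\mu_it}\widehat T_i$. By strictness, $-t^{-1}\log T_i$ increases from $c_i'$ to $\mu_i$, and it is larger for $i=1$ than for $i=2$. Let $\chi$ be the translate by $\tau>0$ of a fixed smooth non-increasing function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The functions
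\[
s_i=-\chi t^{-1}\log T_i+(1-\chi)\mu_i
\]
satisfy the hypotheses of Lemma \ref{approx}, and $e^{\mu_it}e^{-ts_i}=\widehat T_i^{\,\chi}$. Put
\[
E_i^\tau=\widehat U_i\widehat B_i\big(\widehat T_i-\widehat T_i^{\,\chi}\big).
\]
This vanishes on $[0,\tau]$, and by \eqref{far} it is $O(e^{-(\gamma_i+\eta)t})$ uniformly in $\tau$. Moreover, $E_2^\tau-\iota E_1^\tau=O(e^{-(\gamma_*+\eta)t})$ uniformly in $\tau$. This is immediate if $\iota=0$. If $\iota=1$ and $a_1<a_2$, it holds because $\gamma_0\le\min(\gamma_1,\gamma_2)$. In the remaining case, it follows from \eqref{far0}, from $\widehat U_1\widehat B_1-\widehat U_2\widehat B_2=O(e^{-(L-1)t})$, and from the identity $\widehat T_2^{\,\chi}-\widehat T_1^{\,\chi}=\widehat T_1^{\,\chi}(e^{\chi D_0T}-1)$, used also with $1$ in place of $\chi$.

Choose $\tau$ large, and then choose $Q$ by Lemma \ref{approx} with $M=L$. The leading exponent of $U_iB_iQ_i$ is $\rho_i$. The errors
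\[
E_i=e^{\rho_it}\big(S_i-A_i-U_iB_iQ_i\big)=\widehat U_i\widehat B_i\big(\widehat T_i-\widehat Q_i\big)
\]
belong to $\cA$, and we can make
\begin{equation}\label{small}
\|E_1\|_{\gamma_1+\eta/2}+\|E_2-\iota E_1\|_{\gamma_*+\eta/2}
\end{equation}
arbitrarily small while $U$, $B$ and $W^0$ stay fixed. By \eqref{cong}, the congruences for $Q$, the tameness of $S_2-S_1$ and Lemma \ref{alg}(1),
\begin{equation}\label{Econg}
E_i\in\cI^{k_i},\qquad e^{-\rho_2t}E_2-e^{-\rho_1t}E_1\in\cI^{k_0}.
\end{equation}

\smallskip
\emph{Step 5: absorption.} For $1\le s\le N$, expanding $(y+v)^{2N}=1$ gives $1=y^{s-1}\pi_s+v^{N-1}\widetilde\pi_s$ with fixed $\pi_s,\widetilde\pi_s\in\mathbb Z[y]$. Put
\begin{gather*}
G_1=\pi_{k_1}E_1,\qquad G_3=\widetilde\pi_{k_1}E_1,\\
E=E_2-e^{-(\rho_1-\rho_2)t}\big(v^hy^{k_1-1}G_1+\iota v^{N-1}G_3\big),\\
G_2=\pi_rE,\qquad G_4=\widetilde\pi_rE.
\end{gather*}
Then $\Lambda_iG=e^{-\rho_it}E_i$, so that
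\[
S_i=U_iB_iQ_i+\Lambda_i(W^0+G),\qquad i=1,2.
\]
By \eqref{claim}, it remains to check \eqref{cond} for $W^0+G$.

First, $E\in\cI^r$. If $k_0\le k_1$, then $E\equiv E_2$ modulo $\cI^N$ and $r=k_2$. If $k_0>k_1$, then $e^{-\rho_2t}E\equiv e^{-\rho_2t}E_2-e^{-\rho_1t}E_1$ modulo $\cI^N$ and $r=k_0$. In both cases \eqref{Econg} and Lemma \ref{alg}(1) apply. Hence $G_j\in\cI^{r_j}$ for all $j$.

Next, let $\gamma=\gamma_1$ for odd $j$ and $\gamma=\gamma_*$ for even $j$. We have
\[
E-(E_2-\iota E_1)=y^{k_1-1}G_1\big(\iota-e^{-(\rho_1-\rho_2)t}v^h\big),
\]
with $k_1\ge2$ and $L>\gamma_*+\eta$. So each $\|G_j\|_{\gamma+\eta/2}$ is at most a fixed multiple of \eqref{small}. In particular, the exponents of $G_j$ are positive. Using Taylor's formula for $t\le1$, we obtain
\[
|G_j/t^{r_j}|+|(G_j/t^{r_j})'|\le C\|G_j\|_{\gamma+\eta/2}\,e^{-(\gamma+\eta/2)t}\qquad(t\ge0).
\]
On the other hand, $W_j^0/t^{r_j}$ is a positive multiple of $e^{-\gamma t}$ times $r_j$ decreasing factors of the form $(1-e^{-\nu t})/t$. Thus
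\[
-(W_j^0/t^{r_j})'\ge C'e^{-\gamma t}(1+t)^{-r_j}
\]
for a fixed $C'>0$. So \eqref{cond} holds when \eqref{small} is small enough.
\end{proof}

Theorem \ref{main} tells a designer exactly which lifetime distributions can be built. Compared with the IFRA class of \cite{BEM}, the additional requirements are strictness, integrality and tameness.

\begin{theorem}\label{single}
A function $S(H(x))$ is the reliability function of a finite coherent system with independent components $X_i\sim EG_2(\theta,\phi,\alpha_i)$, for some $\alpha_i>0$, if and only if $S(t)=e^{-ct}$ with $c>0$, or $S$ is admissible.
\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{nec}. One component realizes $e^{-ct}$. If $S$ is admissible, apply Theorem \ref{main} to $(e^{-t}S,S)$. The difference has order $1$ and is therefore tame.
\end{proof}

Stochastically ordered lifetimes can always be coupled through their quantile functions. The next theorem decides when the coupling can be made of monotone rules on finitely many independent components of the same family.

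\begin{theorem}\label{order}
Consider two coherent systems, of any sizes and structures, with independent $EG_2$ components having common $\theta,\phi$ and arbitrary outer shapes. Suppose that their reduced reliability functions $S_1,S_2$ are distinct. The following are equivalent.
\begin{enumerate}
\item[(i)] There are finitely many independent $Y_j\sim EG_2(\theta,\phi,\beta_j)$ and structure functions $\psi_1\le\psi_2$ on them whose lifetimes have the two given distributions.
\item[(ii)] $S_1(t)<S_2(t)$ for all $t>0$, and $S_2-S_1$ is tame.
\end{enumerate}
Tameness is automatic if all the given outer shapes are rational multiples of one number, or if $\ord(S_2-S_1)\le2$.
\end{theorem}

\begin{proof}
Lemma \ref{nec} shows that (i) implies (ii), and Lemma \ref{alg}(2) gives the last statement. Assume (ii). If neither system is a series system, apply Lemma \ref{nec} and Theorem \ref{main}.

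If $S_1=e^{-ct}$, the second system has a path set of total rate at most $c$. Connect it in series, with one more component if necessary, to obtain $\psi_1$.

If $S_2=e^{-ct}$, the one-component cut sets of the first system have total rate $-S_1'(0)\ge c$. After splitting one of them, some of them have total rate exactly $c$. Their series connection is $\psi_2$.
\end{proof}

In particular, the comparisons of Pledger and Proschan \cite{PP} are structural for all real outer shapes. We write $\succeq^m$ for majorization (see \cite{MO}).

\begin{corollary}\label{maj}
Let $X_i\sim EG_2(\theta,\phi,\alpha_i)$ and $X_i^*\sim EG_2(\theta,\phi,\alpha_i^*)$, $i=1,\dots,n$, be two sets of independent random variables with $(\alpha_1,\dots,\alpha_n)\succeq^m(\alpha_1^*,\dots,\alpha_n^*)$. For each $k$, statement (i) of Theorem \ref{order} holds with $\psi_1$ realizing $X^*_{k:n}$ and $\psi_2$ realizing $X_{k:n}$.
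\end{corollary}

\begin{proof}
If $k=1$, or if the vectors are permutations of each other, the distributions coincide. Otherwise, up to order, $\alpha^*$ is obtained from $\alpha$ by finitely many steps, each of which brings two coordinates strictly closer and keeps their sum \cite{MO}. Let $p,q$ be the survival probabilities of these two components, and let $Z$ count the failures among the others. The probability of at least $k$ failures is
\[
\mathbb P(Z\ge k)+\mathbb P(Z=k-1)(1-pq)+\mathbb P(Z=k-2)(1-p)(1-q).
\]
The step keeps $pq$ fixed. It increases $(1-p)(1-q)$ by a function which is positive for $t>0$, lies in $\cI^2$ and has order $2$. Also, $\mathbb P(Z=k-2)$ is positive, lies in $\cI^{k-2}$ and has order $k-2$. So $S_2-S_1$ is positive, lies in $\cI^k$ and has order $k$.
\end{proof}

\begin{example}
Take the parallel systems with $\alpha=(1,3)$ and $\alpha^*=(2,2)$ used in \cite{Bi}. On four components $a,b,c,d$ of outer shape $1$, let
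\[
\psi_1=ab\vee ac\vee bcd,\qquad\psi_2=a\vee bcd.
\]
Then $\psi_1\le\psi_2$. With $p=e^{-t}$, their reduced reliability functions are $2p^2-p^4$ and $p+p^3-p^4$, which are those of $X^*_{2:2}$ and $X_{2:2}$. Note that $\psi_1$ is not itself a parallel structure.
\end{example}

\begin{example}[Counterexample]
Tameness cannot be omitted from Theorem \ref{order}. Compare the parallel systems with $\alpha^*=(\sqrt\lambda,\sqrt\lambda)$ and $\alpha=(1,\lambda)$, where $\lambda\ne1$, as in the geometric mean bound of \cite{KK}. Here
\[
S_2-S_1=f_\lambda(t)=(1-e^{-\sqrt\lambda\,t})^2-(1-e^{-t})(1-e^{-\lambda t}).
\]
This is positive for $t>0$, because $\log(1-\exp(-e^s))$ is strictly concave in $s$. Also $f_\lambda\sim\frac12\lambda(1-\sqrt\lambda)^2t^3$ at $0$. If $\sqrt\lambda$ is irrational, choose a $\mathbb Q$-linear $\ell$ with $\ell(\sqrt\lambda)=0$ and $\ell(1)\ell(\lambda)\ne0$. Lemma \ref{alg}(3) shows that $f_\lambda\notin\cI^3$. Hence this strict comparison is structural if and only if $\sqrt\lambda$ is rational.

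Nor can tameness be omitted from Theorem \ref{single}. Put $S=1-(1-e^{-t})^3+e^{-3t}f_2(t/n)$. The last term changes $\Delta S$ by $O(n^{-3}t^3e^{-t})$, so $\Delta S>0$ for large $n$. But $1-S$ has order $3$ and is not in $\cI^3$.
\end{example}

\subsection{Results based on factorization}\label{sub2}

Two series systems have proportional failure rates. So do the series connections of $p$ and of $q$ independent copies of any system. We show that, in distribution, there are no other examples. Unique factorization gives a common root of the reliability functions, and Theorem \ref{single} shows that this root comes from a system.

\begin{theorem}\label{prop}
Consider two coherent systems with independent $EG_2$ components having common $\theta,\phi$, with reduced reliability functions $S_1,S_2$. Their failure rates are proportional if and only if both are series systems, or $S_1=R^p$ and $S_2=R^q$ for some $R\in\cR$ and positive integers $p,q$. In particular, the constant of proportionality is rational unless both are series systems.
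\end{theorem}

\begin{proof}
Sufficiency is clear. Suppose that $S_1=S_2^{\,b}$ on $[0,\infty)$, with $b>0$. If one function is exponential, then both are, and both systems are series systems by Lemma \ref{nec}. Otherwise, the entire function $S_2$ has a complex zero, since a zero-free function of exponential type is a single exponential. Comparing residues in $S_1'/S_1=bS_2'/S_2$ gives $b=p/q$ with coprime positive integers $p,q$.

Let $\Gamma$ be the group generated by the exponents of $S_1,S_2$. The integer combinations of the $e^{-\rho t}$, $\rho\in\Gamma$, form a Laurent polynomial ring over $\mathbb Z$. This ring has unique factorization, so it is integrally closed. Choose integers $u,v$ with $up+vq=1$, and put $R=S_1^uS_2^v$. Then $R^p=S_1$ and $R^q=S_2$. Hence $R$ lies in this ring, and $R\in\cA$ because it is bounded on $[0,\infty)$.

We have $R>0$, $R(0)=1$, $c=-R'(0)\ge0$ and $\Delta R=\Delta S_2/q>0$. Finally,
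\[
e^{-qct}-S_2=(e^{-ct}-R)Z,\qquad Z\in\cA,\quad Z(0)=q.
\]
The left side is tame, so $e^{-ct}-R$ is tame by Lemma \ref{alg}(1). Thus $R$ is admissible, and $R\in\cR$ by Theorem \ref{single}.
\end{proof}

For highest order statistics, the lack of proportionality observed in \cite{Bi} has only trivial exceptions.

\begin{corollary}
Let $X_i\sim EG_2(\theta,\phi,\alpha_i)$, $i\le n$, and $X_j^*\sim EG_2(\theta,\phi,\alpha_j^*)$, $j\le m$, be two sets of independent random variables, where $n\ge2$. Then $X_{n:n}$ and $X^*_{m:m}$ have proportional failure rates if and only if $m=n$ and $\alpha^*$ is a permutation of $\alpha$.
\end{corollary}

\begin{proof}
Suppose that $\prod_i(1-e^{-\alpha_it})=1-R^p$ with $p\ge2$ and $R=\sum_\rho g_\rho e^{-\rho t}\in\cR$. Work with complex Laurent polynomials over the group generated by the $\alpha_i$ and the exponents of $R$. The irreducible factors of the left side have the form $1-\omega e^{-\mu t}$ with $|\omega|=1$. Conjugating the coefficients and replacing $t$ by $-t$ multiplies each of them by a unit. So the same is true of the divisor $1-\zeta R$, whenever $\zeta^p=1$. If $d$ is the largest exponent of $R$, this means
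\[
e^{-dt}\big(1-\bar\zeta R(-t)\big)=-\bar\zeta g_d\big(1-\zeta R(t)\big).
\]
Hence $-\bar\zeta g_{d-\rho}=g_dg_\rho$ for $0<\rho<d$. Using two values of $\zeta$, we see that $R$ has only one term. This is impossible for $n\ge2$.

Neither system is a series system, so the same argument applies to $\alpha^*$. Thus $p=q=1$ in Theorem \ref{prop}, and $\prod_i(1-e^{-\alpha_it})=\prod_j(1-e^{-\alpha_j^*t})$. The least positive exponents give $\min_i\alpha_i=\min_j\alpha_j^*$. Cancel the common factor and repeat. The converse is clear.
\end{proof}

\section{Discussion and Conclusion}\label{con}

For independent $EG_2$ components with common scale and inner shape, we have found which lifetime distributions a coherent system can have, which pairs of systems can be ordered by their structure functions, and which pairs have proportional failure rates. When the outer shapes are rational, every comparison that is strict at all positive times can be realized by an inclusion between sets of working states. For irrational outer shapes, the only further obstruction is the arithmetic condition at time zero.

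The realizations may use different structures, different outer shapes and many more components than the original systems. We have given no bound on their size, and the least number of components needed remains open. Other natural problems are the simultaneous realization of three or more ordered systems, and the case in which the scale and inner shape also vary.

\end{document}
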